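# The Number of Partitions of Points by Parallel Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P(N,k,n)$ be the greatest number of partitions into unlabelled blocks that $k$ parallel hyperplanes can induce on $N$ points of $\mathbb R^n$. An upper bound of Anthony is correct to within a constant factor when $k$ and $n$ are fixed. We determine $P(N,k,n)$ to within a factor $1+o(1)$ as $N\to\infty$, uniformly for all $k\ge1$ and all $n\le N^{1/10}$. For $k=2$ we determine it exactly, in every dimension, once $N$ is sufficiently large in terms of $n$. For example, $P(N,2,2)=N(N-1)^2/2-4$ for all large $N$.

## 1 Introduction

One hyperplane can divide $N$ points of $\mathbb R^n$ in general position in exactly $\sum_{i=0}^n\binom{N-1}{i}$ ways [3]. The study of multilevel threshold functions leads to the same question for $k$ parallel hyperplanes, none passing through any of the points. Following Anthony [1], we write $P(N,k,n)$ for the maximum number of set partitions so obtained. Blocks are unlabelled, and empty blocks are discarded.

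Parallel hyperplanes put the blocks in an order, and the usual counting arguments count ordered partitions. For $k=1$ this only introduces a factor 2. For $k\ge2$, one partition may arise with several essentially different orders, and how often this happens depends on the points. We measure this effect.

Let $M(N,k,n)$ be the number of ordered partitions of a generic set, counted up to reversal. Section 3 gives a formula for it. With $\kappa=\min(k,N/2)$, we prove in Sections 4 and 5 that
$$P(N,k,n)=(1+o(1))\left(1-\frac{\kappa^2}{N^2}\right)^{n-1}M(N,k,n)$$
as $N\to\infty$, uniformly for $k\ge1$ and $n\le N^{1/10}$. In Section 6 we find $P(N,2,n)$ exactly for $N\ge N_0(n)$.

## 2 Previous work

Olafsson and Abu-Mostafa [10] bounded $P(N,k,n)$ by first choosing a linear ordering of the points and then choosing where to cut it. Cover [4] had counted such orderings exactly. Anthony [1] refuted a smaller bound asserted in [9], and proved that
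$$P(N,k,n)\le\sum_{i=0}^{n+k-1}\binom{Nk-1}{i}.\tag{1}$$
This is the best published bound known to us for fixed $k$ and $n$, where it has the right order, $N^{n+k-1}$.

Godland and Kabluchko [7] counted the faces of a generic projection of a permutohedron. These faces correspond to the orderings with ties that linear functions induce on a generic point set. The formula for $M(N,k,n)$ can be obtained from their count by Euler's relation, and we use it only as a tool. We prove it directly because we need an encoding of the ordered partitions.

Several standard devices are used. We count convex cells by their lowest vertices (see [8]), apply the cycle lemma [11], and adapt the deletion argument with which Edelsbrunner, Seidel and Sharir [6] proved the zone theorem. We also need Barnette's lower bound theorem [2]. A polytope is *stacked* if it is built from a simplex by repeatedly erecting a shallow pyramid on a facet.

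**Theorem 2.1** *A simplicial $n$-polytope has at least as many faces of each dimension as a stacked $n$-polytope with the same number of vertices.*

## 3 A bound from ordered partitions

Throughout, $N>n$ and $d=n-1$. We write $S(r,s)$ for the Stirling numbers of the second kind and $c(r,s)$ for the unsigned Stirling numbers of the first kind. For $l\ge1$, put
$$V_d(l)=\sum_{m=N-d}^N(-1)^{N-m}S(N,m)\,c(m,N-d)\binom{m-1}{l},$$
$$W(l)=\sum_{0\le i\le d/2}V_{d-2i}(l),\qquad M(N,k,n)=1+\sum_{l=1}^kW(l).$$
On a line there are $V_0(l)=\binom{N-1}{l}$ partitions with $l+1$ blocks, so $P(N,k,1)=M(N,k,1)$. We now assume $n\ge2$.

An ordered partition $\sigma$ of an $N$-point set $X$ is *realizable* if some $w$ satisfies $w\cdot x<w\cdot x'$ whenever the block of $x$ precedes that of $x'$. Let $p_l(X)$ count the unordered partitions with $l+1$ blocks that have a realizable ordering.

Call $X$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Small perturbations preserve realizability, so $P(N,k,n)$ is the maximum of $1+\sum_{l=1}^kp_l(X)$ over generic $X$.

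**Theorem 3.1** *For $l\ge1$, a generic set has exactly $2W(l)$ realizable ordered partitions with $l+1$ blocks. Hence $p_l(X)\le W(l)$ and $P(N,k,n)\le M(N,k,n)$.*

We first describe the encoding. Let $X$ be generic and let $X'$ be its projection onto the last $n-2$ coordinates. We repeatedly use the following fact.

**(G)** The edge vectors of any forest on $X$ with at most $n$ edges are linearly independent. The same holds for $X'$, with $n-2$ in place of $n$.

For $\sigma$ with at least two blocks, let $K(\sigma)$ be the pointed cone defined by the weak forms of the realizability inequalities. By (G), the ties of a nonzero vector can be broken in any desired way by perturbing it. So $\sigma$ is realizable exactly when $K(\sigma)\ne\{0\}$.

A *pattern* $\mathcal T$ is a partition of $X$ into $N-d$ *classes*. There are at most $N^{2d}$ patterns. Classes of size two are called *pairs*, classes of size at least two are *nontrivial*, and the remaining points are *free*. At most $2d$ points are not free.

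By (G), there is a unique $w=w_{\mathcal T}$ with $w_1=1$ for which the *height* $w\cdot x$ is constant on each class. Different classes have different heights, so there are $N-d-1$ *gaps* between consecutive classes. Every extreme ray of every $K(\sigma)$ contains a vector $\pm w_{\mathcal T}$.

Put $h_w(v)=w_1v_2-w_2v_1$. This form vanishes at $w$, so for $w=w_{\mathcal T}$ we can write uniquely
$$h_w(v)=\sum_{x\in X}\lambda_x\,(v\cdot x),$$
where $\lambda$ sums to zero on each class. Write $\lambda(I)=\sum_{x\in I}\lambda_x$.

No nonempty proper subset $I$ of a class has $\lambda(I)=0$. Otherwise, split $I$ off from its class. Then $h_w$ would vanish on the two-dimensional space of vectors whose heights are constant on the resulting classes. That space would contain a nonzero $v$ with $v_1=v_2=0$, contrary to (G) for $X'$.

A *splitting* of a class is an ordered partition of it into *pieces*. A *lower set* consists of an initial run of pieces together with any subset of the next piece. The splitting is *admissible* if $\lambda(I)\le0$ for every lower set $I$.

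**Lemma 3.2** *A class $T$ of size $t$ has $a(t,j)=j!\,S(t-1,j)$ admissible splittings into $j+1$ pieces.*

**Proof:** This is clear if $t=1$ or $j=0$. Otherwise, consider sequences $(B_0,\dots,B_j)$ of disjoint sets with union $T$, in which $B_0\ne\emptyset$ and the nonempty terms form an admissible splitting. Then $\lambda$ is negative on $B_0$ and positive on $B_j$.

Let $G_i$ consist of the negative points of $B_{i-1}$ and the positive points of $B_i$. The heaviest lower set ending in $B_i$ is $G_1\cup\dots\cup G_i$. We therefore have a bijection with the sequences $(G_1,\dots,G_j)$ of disjoint sets with union $T$ in which $G_1\ne\emptyset$ and all partial sums of the $\lambda(G_i)$ are nonpositive.

Exactly one cyclic shift of an arbitrary sequence $(G_1,\dots,G_j)$ has these properties: the one starting at the first nonempty set after the partial sums reach their maximum. So there are $j^{t-1}$ such sequences. If $a_i$ counts admissible splittings into $i+1$ pieces, then $\sum_i\binom ji a_i=j^{t-1}$, and binomial inversion gives the result. ∎

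A *code* consists of a pattern, an admissible splitting of each class, and a set of *cut* gaps. It gives an ordered partition: list the pieces in order, and merge across the uncut gaps. Say that $w$ *supports* $\sigma$ if $w\in K(\sigma)$ and $h_w\ge0$ on $K(\sigma)$.

**Lemma 3.3** *Let $\sigma$ have at least two blocks.*

*(a) The vector $w_{\mathcal T}$ supports $\sigma$ if and only if $\sigma$ comes from a code with pattern $\mathcal T$. That code is unique.*

*(b) If $\sigma$ is realizable, then either it is realizable for $X'$ or it is supported by one of the vectors $\pm w_{\mathcal T}$. These cases are exclusive, and in the second the vector is unique.*

**Proof:** Let $w=w_{\mathcal T}$. We have $w\in K(\sigma)$ exactly when $\sigma$ comes from some splittings and cut gaps, and these are determined by $\sigma$. If a lower set $I$ has $\lambda(I)>0$, perturb $w$ so that $I$ drops below the rest of its class, keeping all other ties. This gives a vector of $K(\sigma)$ at which $h_w<0$.

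Conversely, suppose all the splittings are admissible, and let $v\in K(\sigma)$. On each class, $v\cdot x$ is a constant minus a nonnegative combination of indicators of nonempty proper lower sets. Hence
$$h_w(v)>0\quad\text{for all }v\in K(\sigma)\setminus\mathbb Rw.\tag{2}$$
This proves (a).

If $\sigma$ is not realizable for $X'$, then by (G) no nonzero $v\in K(\sigma)$ has $v_1=v_2=0$. The projection of $K(\sigma)$ onto the first two coordinates is then a sector of angle less than $\pi$. An extreme ray lying over its clockwise boundary supports $\sigma$. Exclusiveness follows from (2). So does uniqueness, because $h_w(w')=-h_{w'}(w)$. ∎

**Proof of Theorem 3.1:** The number of codes giving $l+1$ blocks is
$$\sum_{\mathcal T}\ \sum_{(j_T)}\binom{N-d-1}{l-\sum_Tj_T}\prod_{T\in\mathcal T}a(|T|,j_T).\tag{3}$$
We have
$$F(x):=(1+z)\sum_{t\ge1}\sum_ja(t,j)z^j\frac{x^t}{t!}=-\log\bigl(1-(1+z)(1-e^{-x})\bigr),$$
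since both sides vanish at $0$ and have derivative $(1+z)/(1-z(e^x-1))$. Expression (3) is the coefficient of $z^lx^N/N!$ in $F^{N-d}/((1+z)(N-d)!)$. By the generating functions for the Stirling numbers, this is $V_d(l)$.

The vectors $-w_{\mathcal T}$ support the reversed partitions. The theorem follows from Lemma 3.3 by induction on $n$ in steps of two. ∎

## 4 A new upper bound

**Theorem 4.1** *Let $\kappa=\min(k,N/2)$. As $N\to\infty$, uniformly for $k\ge1$ and $n\le N^{1/10}$,*
$$P(N,k,n)\le(1+o(1))\left(1-\frac{\kappa^2}{N^2}\right)^{n-1}M(N,k,n).$$

In this section and the next, $n\le N^{1/10}$ and all estimates are uniform. We begin by restricting $l$. There are at most $2N^{2d}$ linearly induced orderings of $X$ [10], so
$$\binom{N-1}l\le W(l)\le N^{2d}\binom{N-1}l.$$
If $l\le k$ and $|l-\kappa|>N^{0.6}$, then $\binom{N-1}{l}\le e^{-\Omega(N^{0.2})}\binom{N-1}{\lfloor\kappa\rfloor}$. These terms contribute $o(2^{-d})M$ to $M=M(N,k,n)$. So does the one-block partition, since $M\ge V_d(1)=\binom Nn$.

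For the remaining terms, $l\le2N/3$ and $(1-l^2/N^2)^d\sim(1-\kappa^2/N^2)^d$. We may therefore assume $1\le l\le2N/3$, put
$$\alpha=l/N,\qquad\beta=1-\alpha^2>1/2,$$
and compare $p_l(X)$ with $\beta^dW(l)$.

The saving comes from singleton blocks. Call a code *reduced* if none of its pairs forms two singleton blocks. Equivalently, every pair is next to an uncut gap. Let $R_l(X)$ count the reduced codes giving $l+1$ blocks. For an ordered partition $\sigma$, let $\sigma^*$ be obtained by merging each maximal run of consecutive singleton blocks.

**Lemma 4.2** $p_l(X)\le R_l(X)+p_l(X')$.

**Proof:** Let $\sigma$ be a realizable ordering of a given partition. Since $1\le l\le N-2$, the partition $\sigma^*$ has at least two blocks. Its cone is the union of the cones $K(\tau)$, where $\tau$ is obtained from $\sigma$ by permuting singletons within runs. If $\sigma^*$ is realizable for $X'$, then so is some such $\tau$.

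Otherwise, after a possible reversal, some $w_{\mathcal T}$ supports $\sigma^*$, and hence supports some such $\tau$. An admissible splitting separates the points of a pair, so these points lie in different blocks of $\sigma^*$. If both were singleton blocks of $\tau$, they would be consecutive and would have been merged. Thus the code of $\tau$ is reduced. ∎

**Lemma 4.3** *(a) For $d\ge1$ we have $V_{d-1}(l)=O(d/N)V_d(l)$. In particular, $W(l)\sim V_d(l)$.*

*(b) All but an $O(d^2/N)$ fraction of the codes giving $l+1$ blocks split every nontrivial class into exactly two pieces.*

**Proof:** (a) We have $V_1(l)=(Nl/2)V_0(l)$. For $d\ge2$, take a term of (3) for $V_{d-1}(l)$ and move one of at least $N-2d$ free points into a nontrivial class. The product does not decrease, and the binomial coefficient decreases by a factor of at most 4. Each term for $V_d(l)$ arises in at most $2d$ ways.

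(b) Counting surjections gives $a(t,j)=\sum_{i\ge1}\binom{t-1}{i}a(t-i,j-1)$, and $a(i+1,1)=1$. Take a term of (3) with a class $T$ having $j_T=j\ge2$, and choose a free point $x$. Replace $T$ and $\{x\}$ by $T\setminus I$ and $I\cup\{x\}$, with indices $j-1$ and $1$. Here $I$ ranges over the nonempty subsets of $T$ avoiding one fixed point.

For each $x$, the new terms sum to the old one. There are at least $N-2d$ choices of $x$, and each new term arises in at most $2d^2$ ways. ∎

Consecutive pairs share a gap, which weakens the condition of being reduced. We must show that they are rare for every generic $X$, and for this we need a variant of the zone theorem.

Given several lists of affine functions, a *region* is a nonempty open set specified by a strict sign for every function and a unique least positive function in each list. Regions are convex. Put $H=1+\ln N$.

**Lemma 4.4** *Any $s$ lists of affine functions on $\mathbb R^s$, of equal length at most $N$, have at most $(2s^2HN)^s$ regions.*

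**Proof:** Allow lengths $m=(m_1,\dots,m_s)$ that lie in $[1,N]$ and differ by at most one. Let $r(m)$ be the maximum number of regions, and let $A_s$ be the maximum of $r(m)/\prod m_i$, with $A_0=1$.

First consider $s$ such lists on $\mathbb R^{s-1}$. Perturbation loses no region, so assume the coefficients are generic. If $f_i$ is the least positive function of list $i$, a region has one constraint per function, of the form $f<0$, $f_i>0$ or $f-f_i>0$. At the point $q$ of its closure nearest the origin, at most $s-1$ constraints are tight. So some list $j$ has no tight constraint. The corresponding region of the other lists still has nearest point $q$, and $q$ determines the data for list $j$. There are thus at most
$$A_{s-1}\Bigl(\prod_im_i\Bigr)\sum_j\frac1{m_j}\tag{4}$$
regions on $\mathbb R^{s-1}$.

Now work on $\mathbb R^s$. Suppose $m_1\ge2$ is largest, and let $m'=(m_1-1,m_2,\dots,m_s)$. Fix $f$ in the first list, and consider the regions with $f_1\ne f$. After $f$ is deleted, each region contains at most two of these, one with $f<0$ and one with $f>f_1$. It contains two only if the hyperplane $f=0$ meets it.

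Summing over $f$ counts every original region $m_1-1$ times. Applying (4) to each hyperplane $f=0$ gives
$$\frac{r(m)}{\prod m_i}\le\frac{r(m')}{\prod m'_i}+\frac{sA_{s-1}}{\min_im'_i}.$$
Descend to $(1,\dots,1)$, where $r\le1$. Each value of $\min m'_i$ occurs at most $s$ times, so $A_s\le1+s^2HA_{s-1}$. The result follows by induction. ∎

Let $\nu(\mathcal T)$ be the number of pairs of $\mathcal T$ that are immediately followed by another pair.

**Lemma 4.5** *Fix the classes of size at least three, and let $p$ be the number of pairs needed to complete a pattern. Then, summing over all completions,*
$$\sum2^{\nu(\mathcal T)}\le(1+o(1))\frac{(N^2/2)^p}{p!}.$$

**Proof:** There are at most $(N^2/2)^p/p!$ completions. If $\nu\ge2s-1$, there are $s$ disjoint couples of consecutive pairs. Choose all the pairs except the $s$ upper ones, and designate the $s$ lower ones. This can be done in at most
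$$\frac{(N^2/2)^{p-s}}{(p-s)!}\cdot\frac{d^s}{s!}$$
ways. The classes chosen so far confine $w_{\mathcal T}$ to an $s$-dimensional affine space.

Take a point $q_i$ of the $i$th lower pair. Form the list of functions $w\mapsto w\cdot(x-q_i)$, with $x$ ranging over the points outside the chosen classes. At each vector $w_{\mathcal T}$ being counted, no function vanishes, and exactly two functions in each list share the least positive value. Their $s$ differences have independent gradients, so the surrounding regions look locally like the $2^s$ orthants.

A fixed generic linear function has $w_{\mathcal T}$ as its unique minimizer on the closure of one of these regions. By Lemma 4.4, there are therefore at most $(2s^2HN)^s$ such vectors.

So at most $(4ed^3H/N)^s(N^2/2)^p/p!$ completions have $\nu\ge2s-1$. Multiply by $4^s$ and sum over $s\ge1$. Since $d^3H/N\to0$, the lemma follows. ∎

**Proof of Theorem 4.1:** If $l\le N^{0.37}$, then $\beta^d\sim1$ and Theorem 3.1 suffices. Suppose $l>N^{0.37}$, so that $d^2/l\to0$. The formula for sampling without replacement gives the following.

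**(I)** Choose a uniformly random set of gaps of a given size between $l-d$ and $l$. On any $2d+1$ or fewer specified gaps, every outcome has $1+o(1)$ times the probability it would have if gaps were cut independently with probability $\alpha$.

In a pattern with $p$ pairs, the $p-\nu$ pairs not followed by a pair have disjoint sets of adjacent gaps. By (I), the proportion of gap sets giving a reduced code is at most
$$(1+o(1))\beta^{p-\nu}\le(1+o(1))\beta^p2^\nu.$$
Lemma 4.5 removes the factor $2^\nu$ when we sum over the pairs.

Suppose the larger classes have sizes $t_i\ge3$, so that $p=d-\sum(t_i-1)$. The binomial coefficient in (3) is at most $\binom{N-d-1}{l-d}\prod_i(2N/l)^{t_i-2}$. Also
$$\frac{(\beta N^2/2)^p}{p!}\le\frac{(\beta N^2/2)^d}{d!}\prod_i\left(\frac{4d}{N^2}\right)^{t_i-1}.$$
Finally, $\binom Nt\sum_ja(t,j)\le\binom Ntt^t\le(eN)^t$. Summing over all choices of larger classes, including the empty choice, therefore contributes a factor of at most
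$$\exp\left(\sum_{t\ge3}(eN)^t\left(\frac{2N}l\right)^{t-2}\left(\frac{4d}{N^2}\right)^{t-1}\right)=1+O(d^2/l).$$
Hence $R_l(X)\le(1+o(1))\beta^dU$, where
$$U=\binom{N-d-1}{l-d}\frac{(N^2/2)^d}{d!}.$$

The same calculation without $\beta$ gives $V_d(l)\le(1+o(1))U$. Patterns with $d$ pairs already contribute $(1-o(1))U$ to (3). Thus
$$V_d(l)\sim U\sim\binom{N-1}{l}\frac{(Nl/2)^d}{d!}.\tag{5}$$
Iterating Lemma 4.2 and using Lemma 4.3(a), we obtain
$$p_l(X)\le(1+o(1))\sum_i\beta^{d-2i}V_{d-2i}(l)\sim\beta^dW(l).\qquad∎$$

## 5 A matching lower bound

**Theorem 5.1** *Let $\kappa=\min(k,N/2)$. As $N\to\infty$, uniformly for $k\ge1$ and $n\le N^{1/10}$,*
$$P(N,k,n)=(1+o(1))\left(1-\frac{\kappa^2}{N^2}\right)^{n-1}M(N,k,n).$$

Let $X$ consist of $N$ independent standard normal vectors. It is almost surely generic. By the reduction in Section 4 and Lemma 4.3(a), it is enough to prove that
$$\mathbb E\,p_l(X)\ge(1-o(1))\beta^dV_d(l)\qquad(1\le l\le2N/3).\tag{6}$$

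Regard patterns as partitions of the index set, and fix a pattern $\mathcal T$. Put $w=w_{\mathcal T}/|w_{\mathcal T}|$, and now measure heights by $y(x)=w\cdot x$. The vector $w$ depends only on differences within classes, and these are independent of the class means. So the class heights are independent centred normal variables, with variances $1/|T|$.

Expose all the heights and all the non-free points. The components of the free points in $w^\perp$ remain independent standard normal vectors. Choose a code with pattern $\mathcal T$, using only the exposed data and independent randomness, and let $\sigma$ be its ordered partition.

For $\eta>0$, a *test* is a triple $(a',a,b)$ of distinct free points such that $a'$ and $a$ lie in one block, $b$ lies in another, and $|y(a)-y(b)|\le\eta$. Put
$$m=\lceil N^{0.11}\rceil,\qquad\varepsilon=2\eta N^{0.06}.$$

**Lemma 5.2** *Outside an event of probability $o(1)$, the existence of $m$ disjoint tests implies the following. Every realizable ordering $\tau$ of the blocks of $\sigma$, after a possible reversal, has the property that whenever two blocks $A,B$ occur in opposite orders in $\sigma$ and $\tau$, the heights of $A\cup B$ lie in an interval of length $\varepsilon$.*

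**Proof:** Call a vector *close* if it is a nonzero multiple of $w+u$, where $u\perp w$ and $|u|\le\eta$. Fix $m$ disjoint tests and a second pattern $\mathcal T'$. Expose the at most $2d$ points in the nontrivial classes of $\mathcal T'$.

If $w_{\mathcal T'}$ is not close, it is a multiple of $v=\mu w+z$, where $z\perp w$, $|z|=1$ and $|\mu|\le1/\eta$. For a test avoiding the newly exposed points, the values of $v\cdot x-\mu y(a)$ at $a,b,a'$ are
$$\xi_1,\qquad\xi_2+\rho,\qquad\xi_3+\rho'.$$
Here the $\xi_i$ are independent standard normal variables, $\rho$ and $\rho'$ are already determined, and $|\rho|\le1$.

If $\rho'\ge0$, the event $\xi_1<-2$, $|\xi_2|<1$, $\xi_3>2$ puts $b$ strictly between $a$ and $a'$. The case $\rho'<0$ is symmetric. Such an event has an absolute probability $c>0$, and it excludes $\pm v$ from every $K(\tau)$. At least $m-2d$ tests act independently, and $N^{2d}(1-c)^{m-2d}=o(1)$. So we may assume that all extreme rays of all the cones $K(\tau)$ are close.

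We may also assume that $|x|\le N^{0.06}$ for all $x\in X$. After a possible reversal, $K(\tau)$ contains some $w+u$ with $|u|\le\eta$. If $A$ precedes $B$ in $\sigma$ and follows it in $\tau$, then for all $a\in A$ and $b\in B$,
$$0\le w\cdot(b-a)\le u\cdot(a-b)\le\varepsilon.\qquad∎$$

**Proof of Theorem 5.1:** We prove (6). "With high probability" means with probability $1-o(1)$.

*Case 1: $l\le N^{0.37}$.* Put $\eta=N^{-0.87}$, so that $\varepsilon=2N^{-0.81}$. By Lemma 4.3(b), we need consider only codes that split every nontrivial class in two. There is just one admissible way to do this for each class. Fix a pattern with $s\le l$ nontrivial classes, and cut $l-s$ uniformly chosen gaps.

Up to total variation distance $O(ld/N)$, this is the same as choosing $l-s$ free points uniformly and cutting just above each. The $l$ cuts then occur at independent heights, each with density at most $\sqrt n$ times the standard normal density. They divide the line into $l+1$ intervals. With probability $1-O(l^2\sqrt nN^{-0.8})=1-o(1)$, all these intervals have standard normal measure at least $N^{-0.8}$.

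By Chernoff's inequality, with high probability every open interval of normal measure at least $N^{-0.88}$ contains the heights of $m$ free points. Dividing each of the $l+1$ intervals into thirds by measure, we see that the heights in every block span at least $N^{-0.8}/3>\varepsilon$.

One specified cut has height at most $\log\log N$ in absolute value with high probability. The open intervals of length $\eta/2$ on its two sides then have measure $N^{-0.87-o(1)}$. Each contains at least $2m$ free heights and no other cut. So there are $m$ disjoint tests.

By Lemma 5.2, with high probability $\sigma$ and its reverse are the only realizable orderings of its blocks. Codes with this property give distinct unordered partitions, and (6) follows.

*Case 2: $l>N^{0.37}$.* Put $\eta=N^{0.12}/(lN)$, so that $\varepsilon=2N^{0.18}/(lN)$. Fix a pattern with $d$ pairs. With high probability the heights have these two properties.

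(i) No pair is first, last, adjacent to another pair, or within $\varepsilon$ of another class.

(ii) There are $\Omega(N^2\eta)$ disjoint triples $(a',a,b)$ of consecutive classes, all free points, with $y(b)-y(a)\le\eta$.

The height of a pair has density at most $\sqrt2$ times the standard normal density. Comparison with exchangeable heights shows that (i) fails with probability $O(d^2/N+dN\varepsilon)=o(1)$.

For (ii), pack $[0,1]$ with intervals of length $\eta=o(1/N)$. Each contains at least two free heights with probability $\Theta(N^2\eta^2)$. These events are pairwise negatively correlated, as occupancy numbers are negatively associated [5]. By Chebyshev's inequality, with high probability $\Theta(N^2\eta)$ of them occur. Take two consecutive classes $a,b$ from each such interval, together with the predecessor $a'$ of $a$. Discard the $O(d)$ triples that involve a pair or lack a predecessor, and keep every second one of the rest. Since $N^2\eta\ge N^{0.12}$, this gives (ii).

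Assume (i) and (ii). By (I), the pattern has $(1+o(1))\beta^d\binom{N-d-1}{l-d}$ reduced codes giving $l+1$ blocks. Choose one uniformly.

A triple in (ii) is a test if its second gap is cut and its first is not. If gaps were cut independently with probability $(l-d)/(N-d-1)$, the number of these tests would be binomial with mean $\Omega(N^{0.12})$. It would be less than $m$ with probability $e^{-\Omega(N^{0.12})}$. Our distribution is obtained from this one by conditioning on an event of probability at least $2^{-d-1}/N$. So there are $m$ disjoint tests with high probability.

By (I), a gap between two free points is cut with conditional probability $(1+o(1))\alpha$. The expected number of triples of free points whose heights span at most $\varepsilon$ is $O(N^3\varepsilon^2)$. So the probability that such a triple forms three consecutive classes with a cut inside it is
$$O(\alpha N^3\varepsilon^2)=O(N^{0.36}/l)=o(1).$$

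Now let $A,B$ be blocks in opposite orders, as in Lemma 5.2. Suppose that the blocks of $\sigma$ from $A$ to $B$ inclusive contain at least three points. By (i) these points are all free, so they include a triple of the kind just excluded. Hence $A$ and $B$ are consecutive singletons. Thus, with high probability, the code is *rigid*: every realizable ordering $\tau$ of its blocks has $\tau^*=\sigma^*$, up to reversal.

Distinct rigid reduced codes with $d$ pairs give distinct partitions. Indeed, since the code is reduced, $\sigma^*$ splits each pair just as $\sigma$ does, so $w_{\mathcal T}$ supports $\sigma^*$. By Lemma 3.3, two rigid codes for the same partition have the same pattern and the same $\sigma^*$. The heights then determine the order within each run of singletons, so the codes are equal.

Summing over patterns with $d$ pairs and using (5) proves (6). ∎

## 6 An exact result for two planes

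Put $\delta_2=5$ and, for $n\ge3$,
$$\delta_n=6S(n+1,3)=3^{n+1}-3\cdot2^{n+1}+3.$$

**Theorem 6.1** *Let $n\ge2$. For all $k\ge2$ and $N\ge2n$,*
$$P(N,k,n)\le M(N,k,n)-\delta_n.$$
*For $k=2$ and $N$ sufficiently large in terms of $n$, equality holds:*
$$P(N,2,n)=1+\sum_{i=2}^{n+1}(2^{i-1}-1)\binom Ni-\delta_n.$$

**Proof:** For $d\ge1$, formula (3) gives $V_d(1)=\binom N{d+1}$ and
$$V_d(2)=\binom N{d+1}(N-d-3+2^d)+\binom N{d+2}(2^{d+1}-d-3).$$
Hence $V_d(1)+V_d(2)=(2^{d+1}-1)\binom N{d+2}+(2^d-1)\binom N{d+1}$, which also holds for $d=0$. Summing gives $M(N,2,n)=1+\sum_{i=2}^{n+1}(2^{i-1}-1)\binom Ni$.

For generic $X$, put $E(X)=W(2)-p_2(X)$. A three-block partition with $r\ge1$ realizable orderings, up to reversal, contributes $r-1$ to $E(X)$. We have $p_1(X)=W(1)$, and $p_l(X)\le W(l)$ for all $l$. So it is enough to show that $E(X)\ge\delta_n$ always, and that equality is attained for all large $N$.

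*The inequality.* The convex hull $Q$ of $X$ is simplicial. A *split* is an unordered pair $\{A,B\}$ of disjoint nonempty sets whose union is the vertex set of a proper face of $Q$. Put $C=X\setminus(A\cup B)$. Tilting a supporting hyperplane realizes both $A|B|C$ and $B|A|C$.

Call the split *wide* if $A|C|B$ is realizable too. This is so whenever some affine function is $0$ on $A$, is $1$ on $B$, and lies strictly between at the other vertices. Since $|C|\ge n>|A|,|B|$, different splits give different partitions. If there are $f$ splits, of which $g$ are wide, then
$$E(X)\ge f+g.$$

For a simplex, $f=g=f_0$, where $f_0=3S(n+1,3)$. Note that $2f_0\ge\delta_n$. In general, a face with $t$ vertices has $2^{t-1}-1$ splits. Stacking on a facet therefore increases $f$ by
$$\Delta=\sum_{t=0}^{n-1}\binom nt(2^t-1)-(2^{n-1}-1)=3^n-5\cdot2^{n-1}+2.$$
By Theorem 2.1, if $Q$ has $n+1+r$ vertices then $f\ge f_0+r\Delta$. This settles $r\ge2$: for $n=2$ it gives $f\ge5$, and for $n\ge3$ we have $2\Delta-f_0=(3^n-2^{n+2}+5)/2\ge0$.

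Suppose $r=1$. The unique affine dependence divides the vertices into sets $Y,Z$, each of size at least two. They carry positive probability weights $\lambda,\mu$ with the same barycentre. A function on the vertices is affine exactly when its $\lambda$-mean and $\mu$-mean agree. So a vertex set spans a proper face exactly when it contains neither $Y$ nor $Z$. A split is wide if the open intervals $(\lambda(B),1-\lambda(A))$ and $(\mu(B),1-\mu(A))$ meet, that is, if
$$\lambda(B)+\mu(A)<1\quad\text{and}\quad\lambda(A)+\mu(B)<1.\tag{7}$$
We exhibit two families of wide splits. Genericity excludes ties in the comparisons used.

First, label the vertices with $A,B,C$ so that $C$ receives the greatest weight in both $Y$ and $Z$. There are $3^{|Y|-1}3^{|Z|-1}=3^n$ such labellings. Of these, $2^n$ omit $A$, $2^n$ omit $B$, and one omits both. Every weight in (7) is less than $1/2$, so we obtain $(3^n-2^{n+1}+1)/2$ wide splits.

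Second, divide $Y$ into nonempty parts $Y_1,Y_2$ and $Z$ into nonempty parts $Z_1,Z_2$, with $Y_1$ and $Z_1$ the heavier parts. One of $\{Y_1,Z_2\}$ and $\{Y_2,Z_1\}$ satisfies (7), and it is not in the first family. This gives a further $(2^{|Y|-1}-1)(2^{|Z|-1}-1)\ge2^{n-1}-1$ wide splits.

Thus $g\ge(3^n-2^n-1)/2=f_0-\Delta$, and so $f+g\ge2f_0$.

*The construction.* For $n\ge3$, let $Q$ be a generic simplex. For $n=2$, let it be a generic, nearly regular pentagon. Choose a closed ball $\mathcal B$ in the interior of $Q$, so that the interior of $\mathcal B$ meets the convex hull of every vertex set that does not span a proper face. Any interior ball will do for the simplex. For the pentagon, take a central disc of half the circumradius.

Let $X_N$ be a generic $N$-point set consisting of the vertices of $Q$ and a set $D_N\subset\mathcal B$ that becomes dense in $\mathcal B$ as $N\to\infty$.

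We need an observation. Suppose that unit vectors $w_N\to w$ and $w'_N\to w'$ realize the same ordered division of $D_N$ into two nonempty parts. Then $w=w'$. To see this, pass to a subsequence on which both separating hyperplanes converge. If one limit meets the interior of $\mathcal B$, density forces the two oriented limits to agree. Otherwise one part shrinks to a boundary point of $\mathcal B$, and both limits are tangent there with the same orientation.

We claim that, for large $N$, every three-block partition with two essentially different realizable orderings comes from a split. Suppose this fails for infinitely many $N$. Name the blocks so that the orderings are $A|B|C$ and $B|A|C$, realized by unit vectors $w_N$ and $w'_N$. Pass to a subsequence on which $w_N\to w$, $w'_N\to w'$, and one of the following cases always holds.

1. *Both $C$ and $A\cup B$ meet $D_N$.* Then $w=w'$. For $a\in A$ and $b\in B$,
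$$0<w_N\cdot(b-a)<(w_N-w'_N)\cdot(b-a).$$
So the width of $A\cup B$ in direction $w_N$ tends to zero. But this set contains the lowest vertex of $Q$ and a point of $\mathcal B$, a contradiction.

2. *$D_N$ lies in $A\cup B$ and meets both blocks.* Then $w'=-w$. In the limit, a point of $C$ lies weakly above all of $\mathcal B$ in both directions $w$ and $-w$, which is impossible.

3. *$D_N$ lies in one block.* That block is at an end of one of the two orderings. So the other two blocks form a set of vertices separated from $D_N$ by a hyperplane. For large $N$, the choice of $\mathcal B$ forces this set to span a proper face. The partition then comes from a split, contrary to assumption.

Thus $E(X_N)=f+g$ for large $N$. For the simplex this is $2f_0$. For the pentagon, $f=5$ and $g=0$, since two adjacent vertices are never lowest and highest in the same direction. ∎

## 7 Discussion and conclusions

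The bound $M(N,k,n)$ never exceeds (1), because the cells counted in Anthony's proof distinguish ordered partitions. The inequality in Theorem 6.1 is therefore strictly stronger than (1) whenever $k,n\ge2$ and $N\ge2n$. For all large $N$, that theorem gives
$$P(N,2,2)=\frac{N(N-1)^2}2-4,\qquad P(N,2,3)=7\binom N4+3\binom N3+\binom N2-35.$$

For fixed $k$ and $n$, the leading terms of (3) count the ways to choose $n+k-1$ points and divide them into $k$ groups. Theorem 5.1 then reads
$$P(N,k,n)\sim S(n+k-1,k)\,\frac{N^{n+k-1}}{(n+k-1)!}.$$
The bound (1) has $k^{n+k-1}$ in place of the Stirling number, so it is asymptotically too large by a factor of at least $k!$.

For $k\ge N^{3/4}$ and $n\le N^{1/10}$, combining Theorem 5.1 with (5) gives
$$P(N,k,n)\sim\frac1{(n-1)!}\left(\frac{\kappa(N^2-\kappa^2)}{2N}\right)^{n-1}\sum_{l=0}^k\binom{N-1}l.$$
In particular, in these dimensions, if any number of parallel hyperplanes may be used, the maximum number of partitions is asymptotic to
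$$\frac{2^{N-1}}{(n-1)!}\left(\frac{3N^2}{16}\right)^{n-1}.$$
Here even the exact count of ordered partitions up to reversal is too large, by a factor asymptotic to $(4/3)^{n-1}$.

We have not optimized the exponent $1/10$, and the compactness argument in Section 6 gives no explicit threshold for $N$. The exact value of $P(N,k,n)$ for general $k\ge3$ remains open.
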